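# THE CANONICAL DECOMPOSITION AND THE SIMULTANEOUS GENERALIZED SCHUR DECOMPOSITION: A PROOF WITHOUT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a third-order tensor that is a sum of $R$ rank-1 terms, whose vectors are linearly independent in each of the first two modes and pairwise noncollinear in the third. De Lathauwer, De Moor, and Vandewalle showed that this decomposition is unique and can be computed from a simultaneous generalized Schur decomposition. We give a short proof, in which minimality, uniqueness, and recovery from any exact Schur decomposition follow from one change-of-basis identity. The proof uses no eigenvalues, determinants, generic combinations of slices, or induction on the rank. We also show that noncollinearity is necessary for uniqueness, and we deduce the uniqueness criterion for the simultaneous eigenvalue decomposition. For real square slices under the same three assumptions, the first-order perturbation equations are obtained as normal equations with exactly one solution.

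**Key words.** multilinear algebra, canonical decomposition, parallel factors analysis, simultaneous diagonalization, generalized Schur decomposition

**AMS subject classifications.** 15A18, 15A69

## 1. Introduction

Arrays with three indices are often analyzed by splitting them into simple terms. The outer product $A\circ B\circ C$ of three nonzero vectors, with entries $a_ib_jc_k$, is called a rank-1 tensor. The rank of a tensor is the smallest number of rank-1 tensors that add up to it. Unlike its matrix counterpart, a shortest sum is often unique.

De Lathauwer, De Moor, and Vandewalle [3] studied the case in which two of the three sets of vectors are linearly independent and the third contains no collinear pair. Their main result is that the decomposition is then unique and can be found by making all matrix slices upper triangular with one pair of orthogonal matrices. It is developed in [3, sections 4, 5, 6.1, and 8], and its uniqueness part rests on [3, Theorem 6.1]. We state it as Theorem 2.2 and give a simpler proof.

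Section 2 contains the statement and reviews the existing proofs. Section 3 derives the basic identity and proves uniqueness. Section 4 applies the same identity to triangular slices, and section 5 recovers the components. Section 6, which is not needed for the main theorem, treats perturbations.

Under the assumptions above, the simplifications are the following.

- The slices are never combined or inverted, and no eigenvalue problem is formed.
- That every simultaneous triangularization reveals the components is proved by locating the last nonzero entry in each column of one matrix. This is the principal new step.
- The perturbation equations of [3, Theorem 6.4] are derived without computing gradients on the orthogonal group, and are shown to be uniquely solvable.

We do not treat the iterative algorithms of [3], or its Theorem 6.2, which concerns matrices outside the model.

Scalars are written in lower case, vectors as italic capitals, matrices in bold, and tensors in calligraphic letters. The matrix $\mathbf A$ has columns $A_r$ and entries $a_{ir}$. For matrices $\mathbf T_1,\dots,\mathbf T_K$, the vector $T_{ij}\in\mathbb R^K$ collects their entries in position $(i,j)$.

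## 2. The canonical decomposition

Let $\mathcal V\in\mathbb R^{I_1\times I_2\times K}$ be given by

$$\mathcal V=\sum_{r=1}^R A_r\circ B_r\circ C_r, \tag{2.1}$$

with all vectors nonzero. Fixing the third index gives the slices

$$\mathbf V_k=\mathbf A\mathbf D_k\mathbf B^T,\qquad \mathbf D_k=\operatorname{diag}(c_{k1},\dots,c_{kR}),\qquad 1\le k\le K. \tag{2.2}$$

Thus (2.1) is the same thing as a simultaneous diagonalization by equivalence, or by congruence if $\mathbf A=\mathbf B$.

DEFINITION 2.1. *The sum* (2.1) *is a canonical decomposition (CANDECOMP) if $R$ is the rank of $\mathcal V$. It is essentially unique if every sum of $R$ rank-1 tensors equal to $\mathcal V$ has the same terms, up to order. A simultaneous generalized Schur decomposition (SGSD) is a factorization*

$$\mathbf V_k=\mathbf Q^T\mathbf T_k\mathbf Z^T,\qquad 1\le k\le K, \tag{2.3}$$

*in which $\mathbf Q^T$ and $\mathbf Z$ each have $R$ orthonormal columns and every $\mathbf T_k$ is upper triangular.*

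For $I_1=I_2=R$, (2.3) reads $\mathbf Q\mathbf V_k\mathbf Z=\mathbf T_k$, which is the form used in [3, 13]. Allowing rectangular $\mathbf Q$ and $\mathbf Z$ makes a preliminary dimensionality reduction unnecessary.

The conditions of [3] are:

(i) $A_1,\dots,A_R$ are linearly independent;

(ii) $B_1,\dots,B_R$ are linearly independent;

(iii) no two of $C_1,\dots,C_R$ are collinear.

THEOREM 2.2. *Let $\mathcal V$ be given by* (2.1), *and assume* (i) *and* (ii).

(a) *The rank of $\mathcal V$ is $R$. The decomposition* (2.1) *is essentially unique if and only if* (iii) *holds. For $\mathbf A=\mathbf B$, the same criterion applies among diagonalizations by congruence.*

(b) *An SGSD exists. If* (iii) *holds, then for every SGSD the terms of* (2.1) *can be numbered so that*

$$\mathbf A=\mathbf Q^T\mathbf X,\qquad \mathbf B^T=\mathbf Y\mathbf Z^T,\qquad \mathbf T_k=\mathbf X\mathbf D_k\mathbf Y, \tag{2.4}$$

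*with $\mathbf X$ and $\mathbf Y$ nonsingular and upper triangular.*

(c) *If* (iii) *holds, the terms of* (2.1) *are obtained from any SGSD by solving $R(R-1)/2$ linear systems in two unknowns, each of which has exactly one solution.*

The uniqueness statement goes back to Jennrich and Harshman [5, 6]; see also [11]. It is a special case of Kruskal's theorem [10], of which a recent proof is given in [1]. The argument in [3] inverts a generic combination of the slices. It then uses a second generic combination to obtain a matrix with distinct eigenvalues. Rhodes [12, Lemma 1 and Corollary 2] avoids the second choice by comparing joint eigenspaces.

Uniqueness can also be proved without eigenvalues, by determining the rank-1 matrices in the span of a set of rank-1 matrices; see [7, 8, 9] for arguments of this kind. Our proof of (a) is related to these, and for (a) alone the gain over them is small. Its advantage is that the same identity also gives (b).

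The existence of an SGSD comes from van der Veen and Paulraj [13] in the symmetric case and from [3] in general. The converse in (b) is what justifies working with whichever SGSD an algorithm returns. It is used in [3, section 8] without a separate proof. The closest earlier proof we know is that of Evert, Vandecappelle, and De Lathauwer [4, section III], who treat generic tensors through the generalized eigenvectors of a pencil of slices. For triangularization by similarity, Colombo and Vlassis [2, Lemma 1] use a linear combination with distinct eigenvalues. Section 4 replaces these spectral arguments by a count of columns.

The linear systems in (c) are those of [3, section 8]. That the $C_r$ can be read from the diagonals of the $\mathbf T_k$ is emphasized in [4].

## 3. CANDECOMP and simultaneous diagonalization

We first compare (2.2) with an arbitrary factorization of no greater size.

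LEMMA 3.1. *Assume* (i) *and* (ii). *Let $\mathbf V_k=\mathbf F\mathbf T_k\mathbf G^T$ for all $k$, where $\mathbf F$ and $\mathbf G$ have $S\le R$ columns. Then $S=R$, and there are nonsingular $\mathbf X$ and $\mathbf Y$ with*

$$\mathbf A=\mathbf F\mathbf X,\qquad \mathbf B^T=\mathbf Y\mathbf G^T,\qquad \mathbf T_k=\mathbf X\mathbf D_k\mathbf Y. \tag{3.1}$$

*Proof.* By (ii), there is a vector $L$ with $B_r^TL=1$ and $B_s^TL=0$ for $s\ne r$. Then $\mathbf V_kL=c_{kr}A_r$. Since $c_{kr}\neq0$ for some $k$, the vector $A_r$ lies in the column space of $\mathbf F$. This holds for each $r$. By (i), therefore, $S=R$, the columns of $\mathbf F$ are independent, and $\mathbf A=\mathbf F\mathbf X$ with $\mathbf X$ nonsingular.

Transposing the slices gives the same conclusion for $\mathbf G$ and $\mathbf B$. Finally, cancel $\mathbf F$ and $\mathbf G^T$ in $\mathbf F\mathbf T_k\mathbf G^T=\mathbf F\mathbf X\mathbf D_k\mathbf Y\mathbf G^T$. □

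Put $\mathbf N=\mathbf Y^{-1}$. The entries in position $(i,r)$ of $\mathbf X\mathbf D_k=\mathbf T_k\mathbf N$, collected over $k$, give the basic identity

$$x_{ir}\,C_r=\sum_{j} n_{jr}\,T_{ij}. \tag{3.2}$$

Renumbering the terms of (2.1) applies one and the same permutation to the columns of $\mathbf X$ and $\mathbf N$.

*Proof of Theorem* 2.2(a). Let $\mathcal V=\sum_{i=1}^S F_i\circ G_i\circ H_i$ with $S\le R$ and all vectors nonzero. Lemma 3.1 applies with diagonal $\mathbf T_k$ and $T_{ii}=H_i$. Hence $S=R$, so the rank is $R$, and (3.2) becomes

$$x_{ir}\,C_r=n_{ir}\,H_i. \tag{3.3}$$

Assume (iii). By (3.3), $\mathbf X$ and $\mathbf N$ have their nonzero entries in the same positions. No row contains two of them, because $H_i$ cannot be collinear with two of the $C_r$. Being nonsingular, $\mathbf X$ and $\mathbf N$ are thus diagonal after renumbering. Now $A_r=x_{rr}F_r$, $G_r=n_{rr}B_r$, and $x_{rr}C_r=n_{rr}H_r$, so that

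$$F_r\circ G_r\circ H_r=A_r\circ B_r\circ C_r .$$

Conversely, let $C_1=\gamma C_2$. Choose $t\neq0$ with $\gamma+t^2\neq0$. Expanding both sides shows that

$$(\gamma+t^2)(\gamma A_1B_1^T+A_2B_2^T)=(\gamma A_1+tA_2)(\gamma B_1+tB_2)^T+\gamma\,(tA_1-A_2)(tB_1-B_2)^T .$$

Divide by $\gamma+t^2$ and take the outer product with $C_2$. This replaces the first two terms of (2.1) by two others. The new decomposition is different, since $\gamma A_1+tA_2$ is collinear with no $A_r$. If $\mathbf A=\mathbf B$, it is again a diagonalization by congruence. □

Comparing entries as in (3.3) is the textbook way to find the matrices that commute with a diagonal matrix. That setting, which is the one of [3, Theorem 6.1], is now a special case.

COROLLARY 3.2. *Let $\mathbf M_l=\mathbf U\boldsymbol\Delta_l\mathbf U^{-1}$, $1\le l\le L$, with all $\boldsymbol\Delta_l$ diagonal. This simultaneous eigenvalue decomposition is unique, up to permutation and scaling of the columns of $\mathbf U$, if and only if the vectors $\Delta_{rr}=((\boldsymbol\Delta_1)_{rr},\dots,(\boldsymbol\Delta_L)_{rr})^T$ are distinct.*

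*Proof.* Every such decomposition gives a decomposition (2.2) of the slices $\mathbf I,\mathbf M_1,\dots,\mathbf M_L$, with $\mathbf A=\mathbf U$, $\mathbf B^T=\mathbf U^{-1}$, and $C_r=(1,\Delta_{rr}^T)^T$. If the $\Delta_{rr}$ are distinct, then (iii) holds and Theorem 2.2(a) applies. If $\Delta_{rr}=\Delta_{ss}$ with $r\ne s$, then $U_s$ may be replaced by $U_r+U_s$. □

## 4. CANDECOMP and SGSD

For triangular slices, the sum in (3.2) reduces to a single term at the last nonzero entry of $N_r$.

*Proof of Theorem* 2.2(b). Gram–Schmidt orthogonalization of the columns of $\mathbf A$ from first to last, and of those of $\mathbf B$ from last to first, gives $\mathbf A=\mathbf Q^T\mathbf X$ and $\mathbf B^T=\mathbf Y\mathbf Z^T$ with $\mathbf X$ and $\mathbf Y$ upper triangular. Substitution in (2.2) gives an SGSD.

Now assume (iii) and take any SGSD. Lemma 3.1, with $\mathbf F=\mathbf Q^T$ and $\mathbf G=\mathbf Z$, gives (2.4) with nonsingular $\mathbf X$ and $\mathbf Y$. It remains to make these matrices triangular.

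Let $p(r)$ be the position of the last nonzero entry in column $r$ of $\mathbf N=\mathbf Y^{-1}$. Since $T_{ij}=0$ for $j<i$, identity (3.2) gives

$$x_{ir}=0\quad\text{for } i>p(r),\qquad\qquad T_{ii}=\frac{x_{ir}}{n_{ir}}\,C_r\quad\text{for } i=p(r). \tag{4.1}$$

Suppose that $p$ takes some value more than once, and let $i$ be the largest such value. Then $T_{ii}$ is a multiple of two noncollinear vectors, so $T_{ii}=0$. By (4.1), every column $X_r$ with $p(r)\le i$ therefore vanishes from row $i$ downward. There are at least $i$ such columns, because each of the $R-i$ larger values is taken at most once. These columns lie in a space of dimension $i-1$, which contradicts the nonsingularity of $\mathbf X$.

Hence $p$ is a permutation, and we may renumber so that $p(r)=r$. Then $\mathbf N$ is upper triangular, and so is its inverse $\mathbf Y$. By (4.1), $\mathbf X$ is upper triangular too. □

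## 5. Recovery of the canonical components

*Proof of Theorem* 2.2(c). Start from (2.4). Replace $A_r$, $B_r$, $C_r$ by $A_r/x_{rr}$, $B_r/y_{rr}$, $x_{rr}y_{rr}C_r$. This leaves each term unchanged and gives $\mathbf X$ and $\mathbf Y$ unit diagonals. The entries of $\mathbf T_k=\mathbf X\mathbf D_k\mathbf Y$ now read $T_{ii}=C_i$ and

$$x_{ij}\,T_{jj}+y_{ij}\,T_{ii}=T_{ij}-\sum_{i<q<j}x_{iq}\,y_{qj}\,T_{qq},\qquad i<j. \tag{5.1}$$

Take these systems in order of increasing $j-i$, so that the right-hand side is always known. By (iii), $T_{ii}$ and $T_{jj}$ are independent, so the true pair $(x_{ij},y_{ij})$ is the only solution. Finally, $\mathbf A=\mathbf Q^T\mathbf X$ and $\mathbf B=\mathbf Z\mathbf Y^T$. □

This completes the proof of Theorem 2.2. Two remarks cover the variants considered in [3].

*Remark* 1. The slices may be replaced by any matrices $\tilde{\mathbf V}_l$ with the same span. Write $\tilde{\mathbf V}_l=\sum_k w_{lk}\mathbf V_k$ and $\mathbf V_k=\sum_l m_{kl}\tilde{\mathbf V}_l$. The new matrices satisfy (2.2) with the same $\mathbf A$ and $\mathbf B$, and with $\tilde C_r=\mathbf WC_r$. Cancelling $\mathbf A$ and $\mathbf B^T$ gives $C_r=\mathbf M\tilde C_r$. Hence the $\tilde C_r$ are nonzero, they satisfy (iii) exactly when the $C_r$ do, and they determine the $C_r$.

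*Remark* 2. The proofs also hold over $\mathbb C$, with orthonormality in the Hermitian sense. For a tensor of higher order, let $C_r$ be the Kronecker product of the vectors of term $r$ in all modes after the second. Condition (iii) holds as soon as one of these modes contains no collinear pair. Every decomposition of the original tensor gives one of the merged tensor, so minimality, uniqueness, and recovery carry over.

## 6. First-order perturbation analysis

Let the data be real, with $I_1=I_2=R$. Write $\operatorname{lows}(\cdot)$ for the strictly lower triangular part of a matrix, and use the Frobenius norm and scalar product. For perturbed slices $\mathbf V_k+\epsilon\mathbf P_k$, the method of [3] minimizes

$$h_\epsilon(\mathbf Q,\mathbf Z)=\sum_k\big\|\operatorname{lows}\big(\mathbf Q(\mathbf V_k+\epsilon\mathbf P_k)\mathbf Z\big)\big\|^2$$

over orthogonal $\mathbf Q$ and $\mathbf Z$. This is equivalent to maximizing the squared norm of the upper triangular parts. Equations (6.1) below are those of [3, Theorem 6.4]. For triangularization by similarity, the corresponding normal equations and their nonsingularity appear in [2].

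THEOREM 6.1. *Assume* (i)–(iii). *Let $\mathbf Q_0\mathbf V_k\mathbf Z_0=\mathbf T_k$ be an SGSD, and put $\mathbf E_k=\mathbf Q_0\mathbf P_k\mathbf Z_0$. There is a neighborhood of $(\mathbf Q_0,\mathbf Z_0)$ in which $h_\epsilon$ has exactly one minimizer for all small $\epsilon$. This minimizer satisfies*

$$\mathbf Q(\epsilon)=(\mathbf I+\epsilon\boldsymbol\Lambda+O(\epsilon^2))\,\mathbf Q_0,\qquad \mathbf Z(\epsilon)=\mathbf Z_0\,(\mathbf I+\epsilon\boldsymbol\Omega+O(\epsilon^2)),$$

*where $(\boldsymbol\Lambda,\boldsymbol\Omega)$ is the only pair of skew-symmetric matrices with*

$$\sum_k\mathbf L_k\mathbf T_k^T=\mathbf 0,\qquad \sum_k\mathbf T_k^T\mathbf L_k=\mathbf 0,\qquad \mathbf L_k=\operatorname{lows}(\boldsymbol\Lambda\mathbf T_k+\mathbf T_k\boldsymbol\Omega+\mathbf E_k). \tag{6.1}$$

*Proof.* For a pair $\Theta=(\boldsymbol\Lambda,\boldsymbol\Omega)$ of skew-symmetric matrices, put

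$$\mathbf J\Theta=\big(\operatorname{lows}(\boldsymbol\Lambda\mathbf T_k+\mathbf T_k\boldsymbol\Omega)\big)_k,\qquad E=\big(\operatorname{lows}(\mathbf E_k)\big)_k .$$

The linear map $\mathbf J$ is injective. Indeed, for $\Theta\ne0$, choose $i>j$ with $(\lambda_{ij},\omega_{ij})\ne(0,0)$ and $i-j$ as large as possible. The entries of $\mathbf J\Theta$ in position $(i,j)$ form the vector

$$\sum_{q\le j}\lambda_{iq}T_{qj}+\sum_{q\ge i}\omega_{qj}T_{iq}=\lambda_{ij}T_{jj}+\omega_{ij}T_{ii}.$$

This is nonzero by (iii), since (2.4) gives $T_{rr}=x_{rr}y_{rr}C_r$.

In the local coordinates $\mathbf Q=e^{\boldsymbol\Lambda}\mathbf Q_0$, $\mathbf Z=\mathbf Z_0e^{\boldsymbol\Omega}$, the cost is analytic in $(\Theta,\epsilon)$. It equals $\|\mathbf J\Theta+\epsilon E\|^2$ up to terms of degree at least three. Its Hessian in $\Theta$ at the origin is the positive definite matrix $2\mathbf J^T\mathbf J$, so $h_\epsilon$ is strictly convex on a fixed small ball for all small $\epsilon$. By the implicit function theorem, it has a stationary point $\epsilon\Theta_1+O(\epsilon^2)$ in this ball, which is then the only minimizer there. Here $\Theta_1$ is the unique solution of $\mathbf J^T(\mathbf J\Theta_1+E)=0$.

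Write $\Theta_1=(\boldsymbol\Lambda,\boldsymbol\Omega)$. These normal equations say that

$$\Big\langle\boldsymbol\Lambda',\sum_k\mathbf L_k\mathbf T_k^T\Big\rangle+\Big\langle\boldsymbol\Omega',\sum_k\mathbf T_k^T\mathbf L_k\Big\rangle=0$$

for all skew-symmetric $\boldsymbol\Lambda'$ and $\boldsymbol\Omega'$. In other words, both sums are symmetric. They are also strictly lower triangular, so they are symmetric exactly when they vanish. This is (6.1). □

*Remark* 3. The theorem also describes the global minimizers. The zeros of $h_0$ form a compact set, which is covered by finitely many of the above neighborhoods. Outside these, $h_\epsilon$ stays bounded away from zero for small $\epsilon$, whereas its minimum is $O(\epsilon^2)$. Every global minimizer therefore lies on one of the corresponding curves $(\mathbf Q(\epsilon),\mathbf Z(\epsilon))$.

## 7. Conclusion

Under conditions (i)–(iii), the uniqueness of the CANDECOMP and its recovery from an exact SGSD both follow from identity (3.2). For diagonal slices, the identity allows only one nonzero entry in each row of the change of basis. For triangular slices, it forces the last nonzero entries of the columns into different rows. Nothing beyond linear independence and Gram–Schmidt orthogonalization is needed.
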